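# A Duality Theorem of Set Optimization without Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuroiwa's strong duality theorem for compact-valued, convexlike set optimization under a Slater condition is proved by one separation in the original spaces, with no embedding of sets into a vector space. The printed claim that the multiplier is nonzero is false under the usual definitions. It is proved here under a condition which is necessary and sufficient.

## 1 Introduction

Lagrange duality has long been studied for the problem

$$\text{(SP)}\qquad \text{Minimize } F(x)\quad\text{subject to } G(x)\cap(-K)\neq\emptyset,$$

where $F:X\to 2^Z$ and $G:X\to 2^Y$ are set-valued maps into ordered vector spaces, and $K$ is the ordering cone of $Y$. Under the vector criterion, which compares individual points of the values of $F$, a multiplier rule is due to Corley [1]. For the set criterion, which compares whole values, Kuroiwa stated a strong duality theorem [4, Theorem 3.2 and Corollary 3.1].

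No proof is printed in [4]. The route indicated there is to construct an ordered normed space $\mathcal V$ of pairs of compact convex sets, in the manner of Rådström [7], to transfer (SP) to $\mathcal V$, and then to apply vector duality. The later multiplier rules of Hernández and Rodríguez-Marín [2] and of Lalitha and Dhingra [5] stay in $Y\times Z$. However, Schrage [8] showed that their additional hypotheses force the solution to be a weak solution for the vector criterion. Hence they do not cover Kuroiwa's theorem; see Example 3.1.

Our purpose is a proof which needs neither $\mathcal V$ nor such hypotheses. We separate the set of *translations* of the optimal value $F(x_0)$ that can be reached when the constraint is perturbed. This set is convex and lies in $Y\times Z$, so the argument is about as long as the one for a real-valued convex program. It uses no cancellation law, no theorem of vector optimization, and no convexity assumption on the values of $F$ other than (A2) below. It applies to every weakly minimal solution.

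The pattern of the separation is classical [6, Chapter 8], and rank-one multipliers appear in [1]. Comparing one set with translates of another is the idea behind the Minkowski difference and the nonlinear scalarization of set relations, see [3]. What we contribute to the proof is the choice of the set to be separated.

Two points about the statement in [4] need care.

* "Proper solution" and "weak dual problem" are not defined there. Of the first we use only that a proper solution is minimal. For the second we take the usual Lagrangian weak dual; Remark 3.1 covers its variants.
* The multiplier $y_0^*$ is asserted to be nonzero. With these meanings this is false, already for a real quadratic program (Example 4.1). We prove all the other assertions under the original hypotheses, and we obtain $y_0^*\ne\theta$ in exactly the cases where it is possible.

Section 2 fixes the notation and the dual problem. Section 3 proves the duality theorem, and Section 4 treats nonzero multipliers.

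## 2 Set Optimization and Its Weak Dual Problem

Throughout, $X$ is a nonempty set, $Y$ and $Z\neq\{\theta\}$ are real topological vector spaces, and $\theta$ denotes a null vector. The cones $K\subset Y$ and $L\subset Z$ are convex and pointed, with nonempty interiors. In particular $\theta\notin\operatorname{int}L$. We write $K^+,L^+$ for the dual cones and $\mathcal L_+(Y,Z)$ for the continuous linear maps $T$ with $T(K)\subset L$. Put

$$\operatorname{Gr}(G)=\{(x,y)\mid y\in G(x)\},\qquad S=\{x\in X\mid G(x)\cap(-K)\ne\emptyset\}.$$

For nonempty $A,B\subset Z$, define

$$A\le^l B\iff B\subset A+L,\qquad A<^l B\iff B\subset A+\operatorname{int}L.$$

Both relations are transitive and invariant under a common translation. Since $L+\operatorname{int}L\subset\operatorname{int}L$, a chain containing one strict relation is strict.

**Definition 2.1** A point $x_0\in S$ is called

(i) a *minimal solution* of (SP) if $F(x_0)\le^l F(x)$ for every $x\in S$ with $F(x)\le^l F(x_0)$;

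(ii) a *weakly minimal solution* of (SP) if no $x\in S$ satisfies $F(x)<^l F(x_0)$.

Compactness enters only through the next lemma.

**Lemma 2.1** Let $A,B\subset Z$ be nonempty, $B$ compact, and $a\in\operatorname{int}L$. Then

(i) $A\le^l B+ta$ for some $t>0$;

(ii) $A<^l B$ if and only if $A+\varepsilon a\le^l B$ for some $\varepsilon>0$;

(iii) $B<^l B$ does not hold.

*Proof.* The open sets $A+ta+\operatorname{int}L$ grow as $t$ decreases. Their union over $t<0$ is $Z$, and their union over $t>0$ is $A+\operatorname{int}L$. Compactness of $B$ gives (i) and the "only if" part of (ii). The "if" part follows from $\varepsilon a+L\subset\operatorname{int}L$.

If $B<^lB$, finitely many sets $b_i+\operatorname{int}L$ with $b_i\in B$ cover $B$. The finite set $\{b_i\}$ then has no minimal element for the strict order defined by $\operatorname{int}L$, which is impossible. ∎

Thus a minimal solution $x_0$ with nonempty compact value is weakly minimal. Indeed, $x\in S$ and $F(x)<^lF(x_0)$ would give $F(x_0)\le^l F(x)<^lF(x_0)$, contrary to (iii).

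For $T\in\mathcal L_+(Y,Z)$, the values of the Lagrangian and the weakly minimal ones among them form the families

$$\Lambda(T)=\{F(x)+T(y)\mid (x,y)\in\operatorname{Gr}(G)\},$$

$$\Phi_w(T)=\{A\in\Lambda(T)\mid \text{no } B\in\Lambda(T)\text{ satisfies }B<^lA\}.$$

The weak dual problem is

$$\text{(WD)}\qquad\text{Maximize } A\quad\text{subject to } T\in\mathcal L_+(Y,Z),\ A\in\Phi_w(T).$$

**Definition 2.2** A feasible pair $(T_0,A_0)$ is a *weak maximizer* of (WD) if no feasible pair $(T,A)$ satisfies $A_0<^lA$.

The rest of this section only translates (WD) into the wording of [4]. There $\mathcal V$ consists of classes $[A,B]$ of pairs of nonempty compact convex sets, which are added and scaled as formal differences. One sets

$$\varphi(A)=[A,\{\theta\}],\qquad [A,B]\in\Pi\iff B\le^lA,$$

$$\|[A,B]\|=\inf\{\lambda\ge0\mid A+\lambda U\le^lB,\ B+\lambda U\le^lA\}.$$

We read $U$, which is unspecified in [4], as the unit ball of $Z$; only its boundedness will be used. Problem (EP) is to minimize $\varphi(F(x))$ over $S$ with respect to the convex cone $\Pi$. Its weak dual problem is defined as (WD) is, with $\varphi(A)$ in place of $A$ and $\varphi(B)-\varphi(A)\in\operatorname{int}\Pi$ in place of $A<^lB$. The two strict orders agree:

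**Proposition 2.1** In this setting, $A<^lB$ if and only if $\varphi(B)-\varphi(A)\in\operatorname{int}\Pi$.

*Proof.* Fix $a\in\operatorname{int}L$ and $r>0$ with $a+\lambda U\subset L$ for $0\le\lambda<r$. If $\|[C,E]\|<r$, then $C\subset E+\lambda U+L$ for such a $\lambda$. Hence $C+a\subset E+L$, that is, $[C,E]+\varphi(\{a\})\in\Pi$. So $\varphi(\{a\})\in\operatorname{int}\Pi$.

Therefore $\varphi(B)-\varphi(A)=[B,A]$ lies in $\operatorname{int}\Pi$ exactly when $[B,A]-\varepsilon\varphi(\{a\})=[B,A+\varepsilon a]$ lies in $\Pi$ for some $\varepsilon>0$. By Lemma 2.1 (ii), this means $A<^lB$. ∎

## 3 Separation and Duality Theorem

The only result we quote is the Hahn–Banach separation theorem, in the following form.

> Let $D$ and $N$ be disjoint nonempty convex subsets of a real topological vector space, where $N$ is open and $tN=N$ for all $t>0$. Then some continuous linear functional is negative on $N$ and nonnegative on $D$.

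**Theorem 3.1** Suppose that

(A1) the values of $F$ are nonempty and compact;

(A2) for all $(x_1,y_1),(x_2,y_2)\in\operatorname{Gr}(G)$ and $\lambda\in(0,1)$, some $(x,y)\in\operatorname{Gr}(G)$ satisfies
$$F(x)\le^l(1-\lambda)F(x_1)+\lambda F(x_2),\qquad y\le_K(1-\lambda)y_1+\lambda y_2;$$

(A3) some $(x',y')\in\operatorname{Gr}(G)$ has $y'\in-\operatorname{int}K$;

(A4) $x_0$ is a weakly minimal solution of (SP).

Then there are $y_0^*\in K^+$ and $\mu:\operatorname{int}L\to(0,\infty)$ such that, with $T_a(y)=\langle y_0^*,y\rangle\mu(a)a$,

(i) $1/\mu$ is the restriction of a continuous linear functional, and so is affine;

(ii) for each $a\in\operatorname{int}L$, no $(x,y)\in\operatorname{Gr}(G)$ satisfies $F(x)+T_a(y)<^lF(x_0)$;

(iii) for each $a\in\operatorname{int}L$, the pair $(T_a,F(x_0))$ is a weak maximizer of (WD).

*Proof.* Put $N=(-\operatorname{int}K)\times(-\operatorname{int}L)$ and

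$$D=\{(u,z)\in Y\times Z\mid y\le_Ku\text{ and }F(x)\le^lF(x_0)+z\text{ for some }(x,y)\in\operatorname{Gr}(G)\}.$$

By Lemma 2.1 (i), $(y',z')\in D$ for some $z'$. By (A4), $D\cap N=\emptyset$, since a common point would give $x\in S$ with $F(x)<^lF(x_0)$.

To see that $D$ is convex, let $(u_i,z_i)\in D$ come from $(x_i,y_i)$, $i=1,2$. Let $(u,z)=(1-\lambda)(u_1,z_1)+\lambda(u_2,z_2)$ with $0<\lambda<1$. The pair $(x,y)$ given by (A2) satisfies $y\le_Ku$ and

$$
\begin{aligned}
F(x_0)+z&\subset(1-\lambda)(F(x_0)+z_1)+\lambda(F(x_0)+z_2)\\
&\subset(1-\lambda)F(x_1)+\lambda F(x_2)+L\ \subset\ F(x)+L.
\end{aligned}
$$

So $(u,z)\in D$. Separation now gives $f(u,z)=\langle y_0^*,u\rangle+\langle z_0^*,z\rangle$ with

$$f<0\ \text{ on }N,\qquad f\ge0\ \text{ on }D.\tag{1}$$

(i) The closure of $N$ contains $(-K)\times(-L)$, so $y_0^*\in K^+$ and $z_0^*\in L^+$. If $z_0^*=\theta$, then $0\le f(y',z')=f(y',-a)<0$ for $a\in\operatorname{int}L$, which is absurd. Hence $z_0^*$ is positive on $\operatorname{int}L$, and we put $\mu(a)=1/\langle z_0^*,a\rangle$. Then $T_a\in\mathcal L_+(Y,Z)$ and $z_0^*\circ T_a=y_0^*$.

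(ii) Suppose that $F(x)+T_a(y)<^lF(x_0)$ with $(x,y)\in\operatorname{Gr}(G)$. By Lemma 2.1 (ii), $(y,-T_a(y)-\varepsilon a)\in D$ for some $\varepsilon>0$. The value of $f$ at this point is $-\varepsilon\langle z_0^*,a\rangle<0$, contrary to (1).

(iii) Choose $y_0\in G(x_0)\cap(-K)$. Then $\langle y_0^*,y_0\rangle\le0$, and strict inequality would give $F(x_0)+T_a(y_0)<^lF(x_0)$, contrary to (ii). So $T_a(y_0)=\theta$ and $F(x_0)\in\Lambda(T_a)$. By (ii), $F(x_0)\in\Phi_w(T_a)$.

Finally, if $T\in\mathcal L_+(Y,Z)$ and $F(x_0)<^lA$, then
$$F(x_0)+T(y_0)\le^lF(x_0)<^lA,$$
so $A\notin\Phi_w(T)$. ∎

**Corollary 3.1** In the setting of [4], let $F$ have nonempty compact convex values, and assume (A2) and (A3). Let $x_0$ be a minimal solution of (SP), for instance a proper one. Then there are $y_0^*\in K^+$ and $\mu$ satisfying (i) and (ii) such that $(T_a,\varphi(F(x_0)))$ is a weak maximizer of the weak dual problem of (EP) for every $a\in\operatorname{int}L$.

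*Proof.* The point $x_0$ is weakly minimal, as noted after Lemma 2.1. Apply Theorem 3.1 and restate (iii) by Proposition 2.1. ∎

**Remark 3.1** The conclusion is unaffected by the usual variations of the weak dual problem. The multipliers may be restricted to any class containing $T_a$. One may also admit all pairs $(T,v)$, with $v\in\mathcal V$ and $T:Y\to\mathcal V$ linear and positive, such that
$$v-\varphi(F(x))-T(y)\notin\operatorname{int}\Pi\quad\text{for all }(x,y)\in\operatorname{Gr}(G).$$
Taking $(x,y)=(x_0,y_0)$ and using $-T(y_0)\in\Pi$, we again get $v-\varphi(F(x_0))\notin\operatorname{int}\Pi$.

The next example satisfies our hypotheses, but the multiplier rules for the vector criterion in $Z$ do not apply to it.

**Example 3.1** Let $Z=\mathbb R^2$, $L=\mathbb R^2_+$, $Y=\mathbb R$, $K=\mathbb R_+$ and $X=\mathbb R\times\mathbb R_+$. With $I$ the segment from $(-1,3)$ to $(3,-1)$, put
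$$F(p,q)=(p,-p)+qI,\qquad G(p,q)=\{q-1\},\qquad x_0=(0,1).$$
Both maps preserve convex combinations, and (A1)–(A3) hold. Suppose that $F(p,q)\le^lF(x_0)$. Comparing the minima of $z_1$, $z_2$ and $z_1+z_2$ on these sets gives $1+|p|\le q\le1$, so $(p,q)=x_0$. Thus $x_0$ is minimal.

On the other hand, each point of $F(x_0)$ has the form $(1+p,1-p)$ and is strictly dominated by the point of $F(p,0)$, where $(p,0)\in S$. So $x_0$ is not a weak solution for the vector criterion.

## 4 Nonzero Multiplier Theorem

It remains to consider the clause $y_0^*\ne\theta$ of [4]. It does not follow from the hypotheses given there.

**Example 4.1** Let $X=Y=Z=\mathbb R$, $K=L=\mathbb R_+$, $F(x)=\{x^2\}$ and $G(x)=\{x\}$. Then (A1)–(A3) hold, and $x_0=0$ is the unique minimal solution. Here $[A,B]\mapsto\min A-\min B$ identifies $(\mathcal V,\Pi)$ with $(\mathbb R,\mathbb R_+)$, so $x_0$ is proper in each of the usual senses (Geoffrion, Borwein, Benson, Henig).

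If $y_0^*\in K^+\setminus\{\theta\}$, then $T_a(y)=cy$ with $c>0$, whatever $\mu$ and $a$ are. At $x=y=-c/2$,
$$F(x)+T_a(y)=\{-c^2/4\}<^lF(x_0).$$
Hence (ii) fails, and $(T_a,\varphi(F(x_0)))$ is not even dual feasible.

The missing condition is that tightening the constraint has a cost which is at least linear.

**Theorem 4.1** Under (A1)–(A4), the following are equivalent:

a) the conclusions of Theorem 3.1 hold with some $y_0^*\in K^+\setminus\{\theta\}$;

b) there is $T=\langle y^*,\cdot\rangle b$, with $y^*\in K^+\setminus\{\theta\}$ and $b\in\operatorname{int}L$, such that no $(x,y)\in\operatorname{Gr}(G)$ satisfies $F(x)+T(y)<^lF(x_0)$;

c) there are $k\in K$ and $e\in\operatorname{int}L$ such that no $t>0$ and $(x,y)\in\operatorname{Gr}(G)$ satisfy
$$y\le_K-tk,\qquad F(x)\le^lF(x_0)+te.\tag{2}$$

*Proof.* a) ⇒ b). Take $T=T_a$ for any $a\in\operatorname{int}L$.

b) ⇒ c). Take $k\in\operatorname{int}K$. Then $\langle y^*,k\rangle>0$, so $e=T(k)/2$ lies in $\operatorname{int}L$. If (2) held, we would have $T(y)\le_L-2te$, and hence
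$$F(x)+T(y)\le^lF(x_0)-te<^lF(x_0),$$
contrary to b).

c) ⇒ a). In the proof of Theorem 3.1, separate $D$ from the larger open convex cone
$$N'=N+\{t(-k,e)\mid t\ge0\}.$$
These sets are disjoint: a common point with $t=0$ would lie in $D\cap N$, and one with $t>0$ would give (2). The resulting functional $f$ satisfies (1), so (i)–(iii) follow as before. Moreover, $(-k,e)$ lies in the closure of $N'$, whence
$$\langle y_0^*,k\rangle\ge\langle z_0^*,e\rangle>0.\qquad∎$$

By Proposition 2.1, the conclusion printed in [4, Theorem 3.2] follows from a) and implies b). Under the hypotheses of that theorem, the printed conclusion, including $y_0^*\ne\theta$, therefore holds if and only if c) does.

In one common case the clause is automatic. If dropping the constraint improves the value strictly, that is, $F(x)<^lF(x_0)$ for some $(x,y)\in\operatorname{Gr}(G)$, then Theorem 3.1 (ii) already excludes $y_0^*=\theta$.
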